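# How Many Regression Models Does M-Estimation-Based Clustering Select under Cauchy-Type Errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number $\hat k_n$ of regression models selected by the criterion of Rao, Wu, and Shao when it is minimized over all partitions of $n$ observations, with no bound on the number of classes. We assume Huber's function with constant $c$, a penalty $A_n$ per model, errors with tails $\tau/t+O(t^{-2})$, and a regular random design with an intercept and at least one covariate. A phase transition occurs at $A_n^*=2c\tau n\log 2$. If $(\log n)^{1+\delta}\le A_n=o(n)$, then $\hat k_n\sim(c\tau n/A_n)^{1/2}\log(A_n/\log n)$. If $A_n$ is a fixed proper fraction of $A_n^*$, then $\hat k_n$ is asymptotic to an explicit multiple of $\log n$. If $A_n=A_n^*$, then $\hat k_n\sim2\log_2\log n$. These relations hold in probability. For larger multiples of $A_n^*$, with at most countably many exceptions, $\hat k_n$ has a nondegenerate limit law governed by a Poisson process. No penalty is consistent if there are two or more true models.

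## 1. Introduction

In regression clustering, observations are divided into classes so that each class is well described by its own linear model; see Späth [1] and DeSarbo and Cron [2]. The number of classes must usually be estimated. Shao and Wu [3] gave a penalized least squares criterion for this purpose. Rao, Wu, and Shao [4] replaced the square by a convex discrepancy function and called the result MR-C. Qian et al. [5] review both procedures.

The theory in [4] compares the true partition with one given sequence of partitions, and Remark 4.3 there explains why the argument does not cover all partitions at once. The evidence for robustness comes from simulations with Huber's function and Cauchy errors, for which the expected discrepancy is infinite and the theory does not apply. It is therefore natural to ask how many models MR-C selects in this very setting when the minimization is carried out in full.

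Some overfitting is to be expected. Estimates based on fitted classifications are biased (Bryant and Williamson [6]), and an extra center in $k$-means lowers the total loss by order $n$ (see Pollard [7]). A bounded score function does not make clustering robust (García-Escudero and Gordaliza [8]). These facts do not give the number selected. The penalized $k$-medians analysis of Godichon-Baggioni and Surendran [9] is for bounded data, and classical quantization asymptotics (Graf and Luschgy [10]) require a finite expected loss.

The closest work known to us is by Blanchard, Jaffe, and Zhivotovskiy [11]. For $k$-means with fixed $k$ and tail index two, they show that a center escaping to infinity can keep a finite gain and that an extreme observation can form its own cluster. Analogues of both effects occur here.

We let the criterion choose the number of models, and find that number to first order under the assumptions of Section 3. There is a critical linear penalty, with a different mechanism below it, at it, and above it. Below it, the count comes from a geometric grid of lines in the tails of the errors. Above it, the random part of the count comes from the extreme observations. At the critical penalty, the expected gain from a distant line equals its cost, so sampling fluctuations decide which lines are kept. They sustain about $2\log_2\log n$ lines, whatever the dimension and the true models.

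Section 2 contains the notation and Section 3 the assumptions. The results are stated and proved in Section 4 and applied to the simulation design of [4] in Section 5. The supporting lemmas are in the appendix.

## 2. Notation and preliminaries

We observe $(x_j,y_j)\in\mathbb R^p\times\mathbb R$, $j=1,\dots,n$, where
$$y_j=x_j'\beta_{0I_j}+e_j \tag{2.1}$$
and the labels $I_j\in\{1,\dots,k_0\}$ are unobserved. Huber's function is $\rho_c(t)=t^2/2$ for $|t|\le c$ and $\rho_c(t)=c|t|-c^2/2$ otherwise. With a penalty $A_n>0$ per model, MR-C assigns to a partition $\{\mathcal C_1,\dots,\mathcal C_k\}$ the value
$$\sum_{s=1}^k\min_b\sum_{j\in\mathcal C_s}\rho_c(y_j-x_j'b)+kA_n. \tag{2.2}$$
Let $\hat k_n(K)$ be the number of classes in any minimizer subject to $k\le K$, and put $\hat k_n=\hat k_n(n)$.

We call a vector $b\in\mathbb R^p$ a *line*. Each observation is best assigned to its nearest line. Hence $\hat k_n=|\hat S|$, where $\hat S$ minimizes
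$$R_n(S)=\sum_{j=1}^n\min_{b\in S}\rho_c(y_j-x_j'b)+|S|A_n \tag{2.3}$$
over finite nonempty sets of lines.

Define $\mu(dt)=dt/(2t^2)$ on $\mathbb R\setminus\{0\}$ and $g(t,s)=(|t|-|t-s|)_+$. Then $g(t,s)\le\min(|t|,|s|)$, and $g(t,s)>0$ only if $t/s>1/2$. For $0<r\le s$ we have $\min\{g(t,r),g(t,s)\}=\min\{(2t-s)_+,r\}$. Integration gives
$$\int g(t,s)\,\mu(dt)=\log2,\qquad \int\min\{g(t,r),g(t,s)\}\,\mu(dt)=\log\Big(1+\frac rs\Big), \tag{2.4}$$
$$\int_r^s\min(t-r,s-t)\,\mu(dt)=\log\cosh\Big(\frac12\log\frac sr\Big). \tag{2.5}$$
The negative half-line is symmetric.

For $0<\lambda<\log2$, let $\ell(\lambda)$ be the positive root of
$$\frac\ell2\tanh\frac\ell2-\log\cosh\frac\ell2=\lambda. \tag{2.6}$$
The root is unique, since the left side increases from $0$ to $\log 2$. Differentiation shows that it attains the minimum in
$$\gamma(\lambda)=\min_{\ell>0}\frac{\lambda+\log\cosh(\ell/2)}{\ell}. \tag{2.7}$$
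Consequently
$$\gamma(\tilde\lambda)\le\gamma(\lambda)+(\tilde\lambda-\lambda)/\ell(\lambda). \tag{2.8}$$
As $\lambda\to0$, $\ell(\lambda)\sim\sqrt{8\lambda}$. Both $\ell(\lambda)$ and $\gamma(\lambda)$ have exact order $\sqrt\lambda$ when $\lambda$ stays away from $\log2$.

We write $P_nf$ and $Pf$ for the sample mean and expectation of $f$. The letters $C,c_0$ denote positive constants and $W$ denotes a variable that is $O_P(1)$. They may change from line to line.

## 3. Assumptions

**(A)** The triples $(x_j,I_j,e_j)$ are independent copies of $(x,I,e)$, and $e$ is independent of $(x,I)$.

**(C)** For some $\tau>0$, both $\mathrm P(e>t)$ and $\mathrm P(e<-t)$ equal $\tau/t+O(t^{-2})$ as $t\to\infty$.

**(X)** We have $p\ge2$, the first coordinate of $x$ is $1$, and $|x|$ has a finite exponential moment. Moreover, $\mathrm P(|x'b|\le t|b|)\le Ct$ for all $b\ne0$ and $t>0$.

*Remark 3.1.* Cauchy errors with scale $\sigma$ satisfy (C) with $\tau=\sigma/\pi$. Assumption (X) holds if the nonconstant covariates are nondegenerate normal, or are bounded with a bounded joint density.

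Put
$$\lambda_n=\frac{A_n}{2c\tau n}. \tag{3.1}$$
In the proofs and in (4.1) we divide $y$ by $2\tau$ and the criterion by $2c\tau$. Then $\tau=1/2$ and $A_n=n\lambda_n$. The discrepancy function, now written $\rho$, is 1-Lipschitz and increasing in $|t|$, with
$$|t|-C\le\rho(t)\le\min(|t|,Ct^2). \tag{3.2}$$

Let $\xi$ have law $\mu$ restricted to $|t|\ge1$. By (C), the quantile functions of $e$ and $\xi$ differ by a bounded amount. We may therefore couple them, with $\xi$ independent of $(x,I)$, so that
$$|e-\xi|\le C,\qquad \big|\rho(y-x'b)-|\xi-x'b|\big|\le C|x|\quad\text{for all }b. \tag{3.3}$$
Finally, set $g_b(x,\xi)=g(\xi,x'b)$, and define the *overlap* of two lines by
$$J(b,d)=\mathrm E\int\min\{g(t,x'b),g(t,x'd)\}\,\mu(dt).$$

## 4. Limiting behavior of the selected number of models

Let $\{(X_i,T_i)\}$ be a Poisson process with intensity $P_x\otimes\mu$, where $P_x$ is the law of $x$. Define
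$$\begin{aligned}Q(\lambda)&=\inf_{S\neq\emptyset}\Big\{\mathrm E\big[\min_{b\in S}\rho(y-x'b)-\rho(y)\big]+\lambda|S|\Big\},\\ V(\lambda)&=\sup_S\Big\{\sum_i\max_{b\in S}g_b(X_i,T_i)-\lambda|S|\Big\}.\end{aligned} \tag{4.1}$$
The sets $S$ are finite, and an empty maximum is zero. A dot denotes differentiation in $\lambda$.

**Theorem 4.1.** *Suppose that (A), (C), and (X) hold.*

*(i) If $A_n\ge(\log n)^{1+\delta}$ for some $\delta>0$ and $\limsup\lambda_n<\log2$, then*
$$\hat k_n=(2+o_P(1))\,\frac{\log(A_n/\log n)}{\ell(\lambda_n)}.$$

*(ii) If $\lambda_n=\log2$, then*
$$\frac{\hat k_n}{\log\log n}\longrightarrow\frac2{\log2}\quad\text{in probability}.$$

*(iii) If $\lambda_n\to\lambda\in(\log2,\infty)$, then $\hat k_n=O_P(1)$. For all such $\lambda$ outside a countable set, $\hat k_n$ converges in distribution to $\dot Q(\lambda)-\dot V(\lambda)$, which has unbounded support.*

In (i), the leading term is $(c\tau n/A_n)^{1/2}\log(A_n/\log n)$ if $\lambda_n\to0$, and $2\log n/\ell(\lambda)$ if $\lambda_n\to\lambda>0$. In (iii), the true models affect only the nonrandom term $\dot Q(\lambda)$.

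**Theorem 4.2.** *Suppose that (A), (C), and (X) hold.*

*(a) If $K$ is fixed and $A_n=o(n)$, then $\mathrm P(\hat k_n(K)=K)\to1$.*

*(b) If $k_0\ge2$, and either $K>k_0$ is fixed or $K=n$, then no sequence $A_n$ gives $\mathrm P(\hat k_n(K)=k_0)\to1$.*

Let $M_n(\lambda)$ be the minimum of $R_n/n$ when the penalty is $n\lambda$. This function is concave, and
$$M_n(\lambda)\le M_n(\lambda_n)+(\lambda-\lambda_n)\hat k_n. \tag{4.2}$$
We treat the three parts of Theorem 4.1 in turn.

### Case 1. Below the critical penalty

Write $\lambda=\lambda_n$, $L_n=\log(A_n/\log n)$, and $u=\lambda^{-1/2}$. We first show that
$$M_n(\lambda)=(2+o_P(1))\gamma(\lambda)L_n. \tag{4.3}$$
Terms of order $O_P(\sqrt\lambda)$ are negligible here. In particular, $P_n[|x|1\{|\xi|\ge u\}]=O_P(\sqrt\lambda)$. By (3.3), we may thus replace $\rho(y-x'b)$ by $|\xi-x'b|$ on $\{|\xi|\ge u\}$.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and $\eta>0$. Put $v=\eta\sqrt{nA_n}/\log n$, $D=v\sqrt\lambda$, and
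$$f_S=\min\Big\{D,\min_{b\in S}|\xi-x'b|\Big\}1\{u\le|\xi|\le v\}.$$
Let $|S|=k$ and condition on $x$. Cut the two intervals $\pm[u,v]$ at the points $x'b$, $b\in S$, and at a grid of mesh $D$. This gives at most $k+C\lambda^{-1/2}$ cells. On each cell, $f_S$ is at least the distance to the nearer endpoint. By (2.5) and (2.7),
$$Pf_S\ge2\gamma(\lambda)\log(v/u)-\lambda k-C\sqrt\lambda.$$

Apply Lemma A.1(b) with $m=Ck$ and take a union bound over $k$. Since $D\log n/n=\eta\lambda$, with probability tending to one,
$$P_nf_S\ge(1-\varepsilon)Pf_S-C_\varepsilon\eta\lambda|S|\quad\text{for all }S.$$
Choose $\eta$ with $C_\varepsilon\eta\le\varepsilon$. The penalty then absorbs all terms involving $|S|$, so
$$M_n(\lambda)\ge2(1-\varepsilon)\gamma(\lambda)L_n-O_P(\sqrt\lambda).$$

*Upper bound.* Now take $v=\sqrt{nA_n}$ if $A_n>\sqrt n$, and $v=\sqrt{nA_n}(\log\log n)^2/\log n$ otherwise. In both situations $\log(v/u)\sim L_n$. We supply lines for four ranges of $|\xi|$ and bound their contributions to $R_n/n$, including the penalty.

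For $|\xi|\le u$, take $N=\lceil u+C\rceil$, so that $|e|\le N$. Shift each true line vertically by $\pm i^3/N^2$, $0\le i\le N$. The smallest absolute residual is at most $7\max\{N^{-2},(|e|/N)^{2/3}\}$. Since $\mathrm E[|e|^{4/3};|\xi|\le u]\le CN^{1/3}$, the expected loss is $O(1/N)$ by (3.2). The penalty is $O(\lambda N)$. Both are $O(\sqrt\lambda)$.

For $u<|\xi|\le v$, use horizontal lines at heights $\pm u\exp(i\ell)$, $0\le i\le\lceil\log(v/u)/\ell\rceil$, where $\ell=\ell(\lambda)$. By (2.5), the expected loss plus penalty is at most $2\gamma(\lambda)\log(v/u)+C\lambda$. Each residual is at most $C\ell|\xi|$, so the average loss has variance at most $C\lambda v/n\le C\lambda$.

For $|\xi|>\sqrt{nA_n}$, give each observation its own line. This uses $O_P(\lambda^{-1/2})$ lines.

The range $v<|\xi|\le\sqrt{nA_n}$ is present only when $A_n\le\sqrt n$, and here we use tilted lines. Cover it by intervals $\pm[r,2r]$ with $r=2^iv\le\sqrt{nA_n}$. With probability tending to one, the sample is contained in a sample whose size is Poisson with mean $2n$. On each interval, the resulting points $(x^{(2)},\xi)$ can be completed to a Poisson process of constant vertical intensity $n/r^2$.

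Rescale vertically and apply Lemma A.2 with $N=n/r\in[n^{1/4},n]$. We obtain lines passing within $r^2/n$ of every point in the interval. Their expected number is at most $C(n/r)(\log\log n)^2/\log n$, and the expected sum of the residuals is at most $Cr$. Summing over $r$ gives $O_P(\lambda^{-1/2})$ lines and average loss $O_P(\sqrt\lambda)$. This proves (4.3).

*The number of lines.* For small fixed $\varepsilon$, (4.3) also holds at $(1\pm\varepsilon)\lambda$. By (4.2) and (2.8),
$$\frac{2+o_P(1)}{\ell((1+\varepsilon)\lambda)}\le\frac{\hat k_n}{L_n}\le\frac{2+o_P(1)}{\ell((1-\varepsilon)\lambda)}.$$
The function $\ell(\lambda)/\sqrt\lambda$ extends to a positive continuous function on $[0,\log2)$. Letting $\varepsilon\to0$ proves (i).

### Case 2. At the critical penalty

We begin with facts valid for any fixed $\lambda_n=\lambda>0$. Let $a$ be a line of smallest norm in $\hat S$, and put
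$$h_b=[\rho(y-x'a)-\rho(y-x'b)]_+.$$
For every $S$ containing $a$,
$$R_n(S)/n=P_n\rho(y-x'a)-P_n\max_{b\in S}h_b+\lambda|S|. \tag{4.4}$$
Deleting a line from $\hat S$ cannot lower the criterion. Hence
$$\lambda\le P_n(h_b-h_d)_+\le P_nh_b\qquad(b\in\hat S\setminus\{a\},\ d\in\hat S\setminus\{b\}). \tag{4.5}$$

By Lemma A.5, $|a|=O_P(1)$. After discarding an event of arbitrarily small probability, we may bound $|a|$ and the variables $W$ in Lemmas A.4 and A.5 by constants. We do so here and in Case 3.

Now let $\lambda=\log2$. Call $\log(n/|b|)$ the *depth* of $b$.

*Upper bound.* Fix $\varepsilon\in(0,1/10)$ and put $\Delta(R)=(R^{-2}+R/n)^{1/2-\varepsilon}$. Take any three lines of $\hat S\setminus\{a\}$ with norms in $[1,n]$. By Lemma A.3, (4.5), and (A.3), two of them, say $b$ and $d$ with $|d|\le|b|$, satisfy
$$c_0|d|/|b|\le J(b,d)\le C\min\{\Delta(|b|),\Delta(|d|)\}. \tag{4.6}$$

If $|b|\le n^{1/3}$, this gives $|d|\le C|b|^{2\varepsilon}$. For a large constant $R_0>|a|$, the ordered norms $r_1\le r_2\le\cdots$ in $[R_0,n^{1/3}]$ therefore satisfy $\log r_i\le3\varepsilon\log r_{i+2}$.

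If $|d|\ge n^{1/3}$, let $t\le s$ be the depths of $b$ and $d$. Then (4.6) gives $t\le(\frac12+\varepsilon)s+C$. For a large constant $t_0$, the ordered depths in $[t_0,\frac23\log n]$ therefore satisfy $t_i\le(\frac12+2\varepsilon)t_{i+2}$.

By Lemma A.5, only $O_P(1)$ lines lie outside these two ranges. Thus
$$\hat k_n\le\left\{\frac2{-\log(3\varepsilon)}+\frac2{-\log(\frac12+2\varepsilon)}\right\}\log\log n+O_P(1). \tag{4.7}$$
The coefficient tends to $2/\log2$ as $\varepsilon\to0$.

*Lower bound.* Fix $\delta\in(0,1)$ and take $\varepsilon=\delta/40$. Work also on the events of (A.4) and Lemma A.6. We claim that, for large $n$ and every $t\in[(\log n)^\delta,\frac1{30}\log n]$, at least two lines of $\hat S$ have depth in $(t,(2+\delta)t]$.

Suppose not. If there is one such line $d^*$, let $\omega=-d^*/|d^*|$. Otherwise let $\omega$ be any unit vector. Lemma A.6 supplies
$$s\in[(2+\delta/3)t,(2+2\delta/3)t],\qquad b=ne^{-s}\omega,\qquad P_ng_b\ge\log2+\tfrac12e^{-s/2}.$$

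Delete from $\hat S$ all lines with depth in $((2+\delta)t,5t]$. The line $a$ is not among them. By (4.4) and (A.3), $R_n/n$ increases by at most
$$C\hat k_n\,e^{-(1/2-\varepsilon)(2+\delta)t}. \tag{4.8}$$

Next insert $b$. We have $\min(g_b,g_{d^*})=0$, and every other remaining line $d$ differs from $b$ in depth by at least $s-t$. By Lemma A.3, (A.2), and (A.4), the insertion lowers $R_n/n$ by at least
$$\begin{aligned}&P_nh_b-\sum_dP_n\min(h_b,h_d)-\log2\\&\qquad\ge\tfrac12e^{-s/2}-C\hat k_n\big\{e^{-(1-\varepsilon)(s-t)}+(\log n)^3e^{-s}+n^{-1/2}\big\}.\end{aligned} \tag{4.9}$$

Each of $(\frac12-\varepsilon)(2+\delta)t$, $(1-\varepsilon)(s-t)$, $s$, and $\frac12\log n$ exceeds $s/2$ by at least $\delta t/12$. Also $\hat k_n\le C\log n$ by Lemma A.5. Since $t\ge(\log n)^\delta$, both (4.8) and the negative term in (4.9) are $o(e^{-s/2})$, uniformly in $t$. The criterion has strictly decreased, a contradiction.

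Applying the claim to the disjoint windows with $t=(2+\delta)^i(\log n)^\delta$ yields
$$\hat k_n\ge\frac{2(1-\delta)}{\log(2+\delta)}\log\log n-C.$$
Since $\delta$ is arbitrary, this and (4.7) prove (ii).

### Case 3. Above the critical penalty

First fix $\lambda_n=\lambda>\log2$ and put $\Psi_n(\lambda)=M_n(\lambda)-P_n\rho(y)$. For $\zeta>0$, define $V^\zeta$ as in (4.1), using only the points with $|T_i|>\zeta$. Then $V^\zeta\uparrow V$ as $\zeta\downarrow0$.

Define $V_n^\zeta$ in the same way from the points $(x_j,\xi_j/n)$. Restricted to $|\xi_j|>\zeta n$, these converge in total variation to the restricted Poisson process. Indeed, their number is binomial with mean $1/\zeta$, and their conditional law is the same for all large $n$. Thus $V_n^\zeta$ converges to $V^\zeta$ in finite-dimensional distributions.

For an upper bound, combine a fixed set $S_0$ with a set that nearly attains $V_n^\zeta(\lambda)$, multiplied by $n$. By (3.3) and $P_n[|x|1\{|\xi|>\zeta n\}]=o_P(1)$,
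$$\Psi_n(\lambda)\le\mathrm E\big[\min_{b\in S_0}\rho(y-x'b)-\rho(y)\big]+\lambda|S_0|-V_n^\zeta(\lambda)+o_P(1). \tag{4.10}$$

For a lower bound, (4.5) and (A.3) give constants $R_0>|a|$ and $\eta>0$ such that no line of $\hat S$ has norm in $(R_0,\eta n)$. Lemma A.5 then bounds $|\hat S|$ by a constant $k_1$, outside an event of arbitrarily small probability. Split $\hat S$ into its small lines $S_0$ and its large lines $S_1$. By (4.4),
$$\Psi_n(\lambda)\ge\Big\{P_n\big[\min_{b\in S_0}\rho(y-x'b)-\rho(y)\big]+\lambda|S_0|\Big\}-\Big\{P_n\max_{b\in S_1}h_b-\lambda|S_1|\Big\}. \tag{4.11}$$
The first brace is at least $-R_0P_n|x|$. It is also at least $Q(\lambda)-o_P(1)$, by the uniform law of large numbers for a Lipschitz family on a compact parameter set. By (A.2), the second brace is at most $V_n^\zeta(\lambda)+k_1U_n(\eta,\zeta)+o_P(1)$, with $U_n$ as in (A.5).

In particular, $\Psi_n(\lambda)$ is bounded below in probability. So (4.10) forces $Q(\lambda)>-\infty$ and $V(\lambda)<\infty$ almost surely. The two bounds and (A.5) now give
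$$\lim_{\zeta\to0}\limsup_{n\to\infty}\mathrm P\big(|\Psi_n(\lambda)-Q(\lambda)+V_n^\zeta(\lambda)|>\varepsilon\big)=0\quad\text{for all }\varepsilon>0.$$
Hence $\Psi_n$ converges in finite-dimensional distributions on $(\log2,\infty)$ to the concave function $\Psi=Q-V$.

Now let $\lambda_n\to\lambda$. By (4.2) and concavity, for small $\varepsilon$ and large $n$,
$$\frac{\Psi_n(\lambda+2\varepsilon)-\Psi_n(\lambda+\varepsilon)}{\varepsilon}\le\hat k_n\le\frac{\Psi_n(\lambda-\varepsilon)-\Psi_n(\lambda-2\varepsilon)}{\varepsilon}.$$
This proves tightness. It also proves convergence to $\dot\Psi(\lambda)$ whenever $\Psi$ is almost surely differentiable at $\lambda$, in which case its concave summands $Q$ and $-V$ are too. Every other $\lambda$ is a jump of the monotone function $\mathrm E\arctan\dot\Psi(\lambda+)$, so there are at most countably many. Unbounded support follows from (4.12) below.

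### Proof of Theorem 4.2

Fix $m\ge1$ and put $N=mp+1$. Let $(x_{(i)},\xi_{(i)})$, $i\le N$, be the points with the largest $|\xi_j|$, and define
$$Z_n=\inf_{1\le|S|\le m}\ \max_{i\le N}\ \min_{b\in S}|\xi_{(i)}/n-x_{(i)}'b|.$$
By the total variation convergence above, $Z_n$ converges in distribution to its Poisson analogue $Z$. The $N$ largest Poisson heights are independent of their covariates and have a positive density on the cone $|t_1|>\dots>|t_N|>0$.

Some line must serve $p+1$ of the points. Almost surely, no $p+1$ heights lie in the column space of their $(p+1)\times p$ design matrix. Hence $Z>0$ almost surely. Since $Z$ is homogeneous of degree one in the heights, its support is unbounded.

If $\hat k_n(K)\le m<K$, no observation has loss above $A_n$, since otherwise we could add a line through it. By (3.3), $Z_n\le\lambda_n+o_P(1)$ on this event. So if $\lambda_n\to\lambda<\infty$,
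$$\limsup_{n\to\infty}\mathrm P(\hat k_n(K)\le m)\le\mathrm P(Z\le\lambda)<1. \tag{4.12}$$
For $\lambda=0$ the middle term vanishes, which proves (a). Taking $m=k_0$ proves (b) whenever $\lambda_n$ has a bounded subsequence.

If $\lambda_n\to\infty$, comparison with $S=\{0\}$ gives
$$(\lambda_n-1)(\hat k_n-1)\le1-\Psi_n(1)=O_P(1).$$
With probability tending to one, every minimizer, restricted or not, then has a single class. This completes both theorems. $\square$

*Remark 4.3.* The theorems concern global minimizers, which a local search need not find. Theorem 4.1 does not give the exact rate for $A_n\le(\log n)^{1+o(1)}$, or for general sequences $\lambda_n\to\log2$.

## 5. An application to the simulation design

The Cauchy experiments in [4] use one standard normal covariate, $c=1.345$, and $\tau=1/\pi$. The penalty per model is
$$A_n=15\{(\log n)^\alpha/\alpha-1\},\qquad\alpha\in\{1.6,\,1.8,\,2.0,\,2.2\}.$$
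With labels drawn at random, this design satisfies our assumptions, and its critical penalty is about $0.594n$.

At the sample size used there, $n=120$, the critical penalty is about $71$, while the four penalties range from about $100$ to $199$. All four experiments were thus run above the transition. At $n=800$ all four penalties are already below it.

As $n\to\infty$, Theorem 4.2(a) shows that the largest permitted number of models is selected with probability tending to one. If no bound is imposed, Theorem 4.1(i) gives
$$\hat k_n=(\alpha-1+o_P(1))\left\{\frac{1.345\,\alpha n}{15\pi(\log n)^\alpha}\right\}^{1/2}\log\log n.$$

## Appendix

Assumptions (A), (C), and (X) and the normalization of Section 3 remain in force. The first lemma collects known inequalities.

**Lemma A.1.** *Let $\mathcal F$ be a class of nonnegative functions.*

*(a) If $\mathcal F$ is VC-subgraph with envelope $F$, then $\mathrm E\sup_f|P_nf-Pf|\le C(PF^2/n)^{1/2}$, where $C$ depends only on the VC index.*

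*(b) Suppose that the sets $\{f>t\}$ pick out at most $(2n+1)^m$ subsets of any $2n$ points, where $m\ge1$. With probability at least $1-n^{-m}$, for all $D>0$ and all $f\in\mathcal F$ with $f\le D$,*
$$|P_nf-Pf|\le C\left\{\Big(Pf\cdot\frac{Dm\log n}{n}\Big)^{1/2}+\frac{Dm\log n}{n}\right\}.$$

Part (a) follows from [12, Theorems 2.6.7 and 2.14.1]. For indicators, (b) is the Vapnik–Chervonenkis relative deviation inequality [13, Theorem 5.1]. The general form follows by integrating over $0<t<D$ and applying the Cauchy–Schwarz inequality.

The subgraphs of the classes below are fixed Boolean combinations of boundedly many half-spaces in $(x,|x|,\xi,t)$. So their VC indices and exponents $m$ depend only on $p$. The level sets of $f_S$ in Case 1 use $O(|S|)$ half-spaces, which gives $m=C|S|$.

**Lemma A.2.** *Let $z=x^{(2)}$, let $\Phi$ be a Poisson process with intensity $P_z(dz)\,dt$, and let $U$ be an interval of large length $N$. There is a random set of nonvertical lines, of expected size at most $CN(\log\log N)^2/\log N$, such that each $(z,t)\in\Phi$ with $t\in U$ is within vertical distance $1$ of one of them.*

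*Proof.* As in Rogers' covering argument [14], we cover most points at random and treat the remainder separately. Let $m$ be the largest integer with $m!\le N^{1/2}$, so that $m\sim\log N/(2\log\log N)$. Put
$$\pi_m=\mathrm P(\mathrm{Poisson}(1)\ge m)\ge c_0N^{-1/2},\qquad T=\lceil2\log\log N/\pi_m\rceil.$$
By (X), we can choose $\theta=c_0/m$ with $\mathrm P(|z-z_0|<\theta)\le1/(2m)$ for every $z_0$.

For the slopes $s_l=2l/\theta$, $1\le l\le T$, consider the strips $\{i\le t-s_lz<i+1\}$, where $i$ is an integer within $N+1$ of $U$. Each strip has intensity mass one. Select the lower edge of every strip containing at least $m+1$ points. Since $\pi_{m+1}\le\pi_m/(m+1)$, the expected number selected is at most $CN\log\log N/m$.

A point $(z_0,t_0)$ with $t_0\in U$ and $s_T|z_0|\le N$ lies in one of these strips for each slope. Outside $\{|z-z_0|<\theta\}$, these $T$ strips are disjoint. By Mecke's formula, the other points form a copy of $\Phi$. Independently, each trimmed strip contains at least $m$ of them with probability at least $(1-1/(2m))^m\pi_m\ge\pi_m/2$. So the point is missed with probability at most $1/\log N$.

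Finally, $\mathrm P(s_T|z|>N)\le Cs_T/N=o(1/\log N)$. Giving each missed point its own line adds $O(N/\log N)$ lines in expectation. $\square$

**Lemma A.3.** *For $\varepsilon\in(0,1)$ and $|d|\le|b|\ne0$, we have $J(b,d)\le C(|d|/|b|)^{1-\varepsilon}$. Among any three nonzero lines there are two, with $|d|\le|b|$, for which $J(b,d)\ge c_0|d|/|b|$.*

*Proof.* By (X), $\mathrm E\min(1,s/|x'b|)^q\le C_qs/|b|$ for $q>1$. Hölder's inequality gives
$$\mathrm E\big[|x|^2\min(1,s/|x'b|)\big]\le C(s/|b|)^{1-\varepsilon}. \tag{A.1}$$
With $r=x'd/x'b$, (2.4) shows that $J(b,d)=\mathrm E[\log(1+\min(r,1/r));\,r>0]$. The upper bound follows from (A.1) with $s=|d|$.

Of three nonzero numbers, two have the same sign. Hence some pair of the three lines has $\mathrm P(r>0)\ge1/3$. For large $C$, both $|x'b|/|b|$ and $|x'd|/|d|$ lie in $[1/C,C]$ with probability at least $5/6$. On the intersection, $\min(r,1/r)\ge|d|/(C^2|b|)$. $\square$

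**Lemma A.4.** *Fix $\Gamma>0$ and $\varepsilon\in(0,1/10)$, and define $h_b$ and $\Delta$ as in Case 2. There are functions $w_b$ such that, for all $|a|\le\Gamma$, each of $h_b$, $(h_b-h_d)_+$, and $\min(h_b,h_d)$ changes by at most $w_b$ when $h$ is replaced by $g$. Uniformly in $b\ne0$,*
$$P_nw_b\le C|b|^{-1+2\varepsilon}+Wn^{-1/2}. \tag{A.2}$$
*Uniformly in $|a|\le\Gamma$, $1\le|b|\le n$, and $d$,*
$$P_nh_b\le\log2+W\Delta(|b|),\qquad P_n(h_b-h_d)_+\le\log2-J(b,d)+W\Delta(|b|). \tag{A.3}$$
*With probability tending to one, for all $b$ and $d$,*
$$P_n\min(g_b,g_d)\le2J(b,d)+C|b|(\log n)^3/n. \tag{A.4}$$
*Finally, $U_n(\eta,\zeta)=\sup_{|b|\ge\eta n}P_n[g_b1\{|\xi|\le\zeta n\}]$ satisfies*
$$\mathrm EU_n(\eta,\zeta)\le C(\zeta/\eta+\sqrt\zeta). \tag{A.5}$$

*Proof.* By (3.3), there is a constant $C_1$ such that $|h_d-g_d|\le C_1|x|/2$ for all $d$, and both $h_b$ and $g_b$ vanish outside $E_b=\{|x'b|\le2|\xi|+C_1|x|\}$. Take $w_b=C_1|x|1_{E_b}$. Since $\mathrm P(E_b\mid x)\le C|x|\min(1,1/|x'b|)$, (A.2) follows from (A.1) and Lemma A.1(a).

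The law of $\xi$ is a restriction of $\mu$, so $P(g_b-g_d)_+\le\log2-J(b,d)$. For $|b|\le R$, these functions have envelope $\min(|\xi|,R|x|)$, whose second moment is at most $CR$. Their maximal deviation $D_R=\sup|(P_n-P)(g_b-g_d)_+|$ therefore has mean at most $C(R/n)^{1/2}$. Hence the sum of $(R/n)^{-1/2+\varepsilon}D_R$ over $R=2^{-i}n\ge1$, $i\ge0$, has bounded mean. Together with (A.2), this proves (A.3). For its first inequality, use $g_0=0$.

With probability tending to one, $\max_j|x_j|\le(\log n)^2$. Restrict the functions to $|x|\le(\log n)^2$ and apply Lemma A.1(b) with $D=|b|(\log n)^2$. This gives (A.4).

Since $g_b\le|\xi|1\{|x'b|\le2|\xi|\}$, (X) gives $P[g_b1\{|\xi|\le\zeta n\}]\le C\zeta n/|b|$. The envelope $|\xi|1\{|\xi|\le\zeta n\}$ has second moment at most $\zeta n$. Lemma A.1(a) now yields (A.5). $\square$

**Lemma A.5.** *Let $\lambda_n=\lambda>0$ be fixed. Then:*

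*(a) $\hat k_n=O_P(\log n)$;*

*(b) for all $R\ge2$, at most $W(\log R)^2$ lines of $\hat S$ have norm at most $R$;*

*(c) $\min_{b\in\hat S}|b|=O_P(1)$;*

*(d) for each $\eta>0$, $O_P(1)$ lines of $\hat S$ have norm at least $\eta n$.*

*Proof.* (a) Comparison with $\{0\}$ gives $\lambda(\hat k_n-1)\le P_n|y|$. Truncation at $n^2$ shows that this is $O_P(\log n)$.

(b) Replace the $N$ lines of norm at most $R$ by the line $0$. Optimality gives $\lambda(N-1)\le P_n\min(|y|,R|x|)$, and the right side has mean at most $C\log R$. With $R_i=2^{2^i}$, the sum $\sum_{i\ge0}4^{-i}P_n\min(|y|,R_i|x|)$ therefore has bounded mean. Now use the smallest $R_i\ge R$.

(c) Let $r$ be the smallest norm and suppose that $r\ge2$. By (b), $\sum_{b\in\hat S}|b|^{-1}\le W(\log r)^2/r$. By (X), Lemma A.1(a), and part (a), the proportion of observations with $|x_j'b|\le\sqrt r$ for some $b\in\hat S$ is at most $W(\log r)^2/\sqrt r+o_P(1)$.

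Choose $y_0$ with $\mathrm P(|y|\le y_0)>3/4$. Outside an event of vanishing probability, if $r$ is large in terms of $W$, at least half the observations have $|y_j|\le y_0$ and $\min_b|x_j'b|>\sqrt r$. Adding the line $0$ then saves at least $\frac12\{\rho(\sqrt r-y_0)-\rho(y_0)\}>\lambda$ in average loss. This contradicts optimality.

(d) By (c), we may assume $|a|\le\Gamma$. By (A.2) and (A.5), for small $\zeta$ and large $n$, the inequality
$$\sup_{|b|\ge\eta n}P_n[h_b1\{|\xi|\le\zeta n\}]<\lambda$$
holds with probability arbitrarily close to one. On this event, the class of each line of norm at least $\eta n$ contains an observation with $|\xi_j|>\zeta n$, since otherwise deleting the line would lower the criterion. There are $O_P(1)$ such observations. $\square$

**Lemma A.6.** *Fix $\delta\in(0,1)$. With probability tending to one, the following holds for every unit vector $\omega$. Each subinterval of $[(\log n)^\delta,\frac1{10}\log n]$ of length $(\log n)^{\delta/2}$ contains an $s$ such that $b=ne^{-s}\omega$ satisfies*
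$$P_ng_b\ge\log2+\tfrac12e^{-s/2}.$$

*Proof.* Put $H=(\log n)^4$ and restrict $s$ to the multiples of $\log(2H)$ in the stated range. For fixed $\omega$, let $f_s=g_b1\{\xi/(x'b)\le H\}$. These functions have disjoint supports. By (X) and direct integration,
$$Pf_s\le\log2,\qquad Pf_s^2\ge\tfrac14\mathrm E[|x'b|;\,|x'b|\ge1]\ge c_0|b|,\qquad Pf_s^3\le C|b|^2.$$
The Berry–Esseen error for $P_nf_s$ is thus at most $C(|b|/n)^{1/2}=Ce^{-s/2}\to0$. Hence the event
$$(P_n-P)f_s>e^{-s/2} \tag{A.6}$$
has probability at least some $c_1>0$, uniformly in $s$ and $\omega$.

A nonnegative random vector with at most one nonzero coordinate is negatively associated. Indeed, two increasing functions of disjoint sets of coordinates, normalized to vanish at zero, are nonnegative and have product zero. Negative association is preserved under sums of independent vectors, and it bounds lower orthant probabilities by the product of their marginals (Joag-Dev and Proschan [15]). So (A.6) fails at $m$ consecutive grid values with probability at most $(1-c_1)^m$.

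Each subinterval in the statement contains at least $c_0(\log n)^{\delta/2}/\log\log n$ grid values. Take a $1/H$-net of the unit sphere with at most $(3H)^p$ points. By a union bound over the net and the starting grid value, with probability tending to one, (A.6) holds somewhere in every subinterval for every direction in the net.

It remains to remove the truncation and the net. Let $\tilde b=ne^{-s}\tilde\omega$, where $\tilde\omega$ is a unit vector with $|\tilde\omega-\omega|\le1/H$. We may restrict all functions to $|x|\le(\log n)^2$. This changes their means by $o(1/n)$ and, with probability tending to one, leaves their sample means unchanged.

The function $g_b-f_s$ has mean at most $1/(2H)$ and is bounded by $|b|(\log n)^2$. The functions $(g_b-g_{\tilde b})_\pm$ have mean at most $\log2$ and are bounded by $|b|(\log n)^2/H$. By Lemma A.1(b), all their deviations are uniformly at most
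$$C\big\{(\log n)^{-1/2}e^{-s/2}+(\log n)^3e^{-s}\big\}=o(e^{-s/2}).$$
Finally, by (2.4), $Pg_{\tilde b}\ge\log2-\mathrm P(|x'\tilde b|<2)\ge\log2-Cn^{-9/10}$. Combining these bounds with (A.6) proves the lemma. $\square$
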